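\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\tW}{\widetilde{W}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title[H\"older Stability of the $k$-Plane Transform]{A Short Proof of H\"older Stability for the $k$-Plane Transform on Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{44A12, 49Q22, 60E10}

\keywords{$k$-plane transform, stability estimates, Fourier distance, Wasserstein distance, max-sliced Wasserstein distance}

\begin{document}

\begin{abstract}
Terzioglu and Murray proved that a finite positive measure is determined by its $k$-plane transform in a H\"older-stable way, in a generalized $2$-Wasserstein metric, under a bound on a centered moment of order larger than $2$. Their argument depends on the Carrillo--Toscani comparison of Fourier and Wasserstein metrics. We give a self-contained proof. Its core consists of three elementary inequalities for one function, the difference of the two measures after a Gaussian blur. It needs no duality, intermediate metric, cutoff, or optimization of parameters, and it also yields their max-sliced comparison.

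By a separate argument, we shorten the proof of their Sobolev estimate for bounded densities and show that the best H\"older exponent in the stability theorem is $2/(d+4)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The basic problem of tomography is to recover an object from its integrals over affine subspaces. For a function $f$ on $\R^d$, these integrals form the $k$-plane transform
$$
Pf(\alpha,y)=\int_\alpha f(y+x)\,dx .
$$
Here $\alpha$ runs over the Grassmannian $G_{k,d}$ of $k$-dimensional subspaces, $y\in\alpha^\perp$, and we write $\cG_{k,d}$ for the set of such pairs. The choices $k=1$ and $k=d-1$ give the X-ray and Radon transforms. A stability estimate bounds the distance between two objects by the distance between their transforms.

For functions, such estimates are known on the Sobolev scale \cite{Natterer,Terzioglu}. For measures, Hahn and Quinto \cite{Hahn} obtained them in metrics of weak convergence. Terzioglu and Murray \cite{TM} recently introduced a metric $D$ on $k$-plane data and compared it with an extension $\tW_2$ of the Wasserstein distance to measures of arbitrary mass. Their stability theorem \cite[Theorem 4.9]{TM} states that, under a bound on the centered moments of order $2+\rho$,
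\begin{align}\label{eq:intro}
c\,\min\bigl\{\tW_2(\mu,\nu)^{1/q},\tW_2(\mu,\nu)\bigr\}\le D(P\mu,P\nu)\le C\,\tW_2(\mu,\nu)
\end{align}
for some $0<q\le 1/2$.

The difficulty in \eqref{eq:intro} lies in the inequality $W_2\le C d_2^{\,q}$, where $d_2$ is the Fourier distance. In \cite{TM} it is deduced from a result of Carrillo and Toscani \cite[Corollary 2.17]{CT}, which goes back to \cite{GTW,TV}. That route leads from $d_2$ to a dual norm of smooth functions, then to the Prokhorov metric, and then to $W_2$. It produces a maximum of four powers of $d_2$, which must still be reduced to one.

Related comparisons have been proved in other ways. Bobkov and G\"otze \cite{BG} bound $W_1$ by a power of its max-sliced version, using Kantorovich duality, truncation of test functions, smoothing, and Plancherel's theorem. Duality is also used for an integral Fourier metric in \cite{ABGT}. For measures in a fixed ball, Zighem \cite{Zighem} finds the sharp sliced and max-sliced exponents for every $W_p$ through a multiscale coupling; see also \cite{NWS}.

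The method closest to ours is to mollify both measures and bound $W_2$ by a weighted total variation. Horowitz and Karandikar \cite{HK} combined it with Carlson's inequality to study empirical measures. Nguyen \cite{Nguyen} and Vayer and Gribonval \cite{VG} combined it with $L^2$ Fourier estimates to study deconvolution and kernel norms. We borrow this method, and none of the three inequalities below is new in itself. The simplification comes from tying the width of the mollifier to $W_2(\mu,\nu)$ and working with the supremum norm, so that the three inequalities can simply be composed.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove \eqref{eq:intro} under the hypotheses of \cite{TM}, with an explicit exponent (Theorem \ref{t:main}). For probability measures, let $W=W_2(\mu,\nu)$, and let $h$ be the convolution of $\mu-\nu$ with a Gaussian whose width is a small multiple of $W$. The proof of $W_2\le Cd_2^{\,q}$ is then
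$$
\frac{W^2}{8}\le\int_{\R^d}|x|^2|h|\,dx\le C\|h\|_{L^\infty}^{\theta}\le C'\left(\frac{d_2(\mu,\nu)}{W^{d+2}}\right)^{\theta},
\qquad \theta=\frac{\rho}{d+3+\rho}.
$$
The steps are an explicit coupling, H\"older's inequality, and Fourier inversion. The only property of $W_2$ used beyond its definition is the triangle inequality. We also obtain the Fourier and max-sliced comparisons \cite[Theorems 3.7 and 5.2]{TM}.

\item We give a direct proof of the bi-Lipschitz estimate for bounded densities \cite[Theorem 6.2]{TM}. The original proof combines the theorems of \cite{Terzioglu} and \cite{Peyre} with an equivalence of two negative Sobolev norms. Ours starts from the textbook description of optimal couplings (Theorem \ref{t:densities}).

\item As a complement, we show that the largest admissible exponent in \eqref{eq:intro} is $q=2/(d+4)$, whatever the value of $\rho>0$ (Theorem \ref{t:sharp}). To our knowledge this is new. The restriction $q\le1/2$ was shown in \cite[Remark 4.6]{TM}.
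\end{enumerate}

Section 2 fixes notation, and Section 3 compares $D$ with a Fourier metric. Section 4 completes the proof of \eqref{eq:intro}, and nothing after it is needed for that proof. Section 5 treats the max-sliced distance and Section 6 treats bounded densities. The optimal exponent is determined in the Appendix.

\section{The $k$-plane transform of a measure}
Throughout, $0\le k\le d-1$, and $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$. Let $\mathcal M_m^+(\R^d)$ be the set of nonzero finite positive Borel measures with a finite moment of order $m$, and let $\mathcal P_m(\R^d)$ consist of those of mass one. For a random vector $X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$. The constants $c,C>0$ may change from line to line.

Let $\mu\in\mathcal M_1^+(\R^d)$ have mass $M_\mu$, and let $X$ have law $\mu/M_\mu$. The barycenter of $\mu$ is $\vec m_\mu=\E X$, and its centered normalization $\bar\mu_0$ is the law of $X-\E X$. Its Fourier transform is $\widehat\mu(\xi)=\int e^{-ix\cdot\xi}\,d\mu(x)$.

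\begin{defn}
For $\alpha\in G_{k,d}$, let $P_\alpha\mu$ be the image of $\mu$ under the orthogonal projection $\pi_{\alpha^\perp}$ onto $\alpha^\perp$. We identify the $k$-plane transform $P\mu$ with the family $(P_\alpha\mu)_{\alpha\in G_{k,d}}$.
\end{defn}

If $\mu=f\,dx$, then $P_\alpha\mu$ has density $Pf(\alpha,\cdot)$ by Fubini's theorem.

\begin{prop}[Projection identities]\label{p:basic}
Let $\mu\in\mathcal M_1^+(\R^d)$ and $\alpha\in G_{k,d}$.
\begin{enumerate}
\item[(i)] The measure $P_\alpha\mu$ has mass $M_\mu$, barycenter $\pi_{\alpha^\perp}\vec m_\mu$, and centered normalization $P_\alpha\bar\mu_0$.
\item[(ii)] (Fourier--slice theorem) $\widehat{P_\alpha\mu}(\xi)=\widehat\mu(\xi)$ for $\xi\in\alpha^\perp$.
\end{enumerate}
\end{prop}

\begin{proof}
Taking an image preserves mass, and the linear map $\pi_{\alpha^\perp}$ commutes with expectation. This gives (i). For (ii), note that $\xi\cdot\pi_{\alpha^\perp}x=\xi\cdot x$ when $\xi\in\alpha^\perp$.
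\end{proof}

\section{Bi-Lipschitz stability in the Fourier metric}
The definitions and the argument of this section are those of \cite[Section 3]{TM}, in condensed form.

\begin{defn}
For $\mu,\nu\in\mathcal P_2(\R^d)$ with the same barycenter, let
$$
d_2(\mu,\nu)=\sup_{\xi\ne0}\frac{|\widehat\mu(\xi)-\widehat\nu(\xi)|}{|\xi|^2},
$$
which is finite because $|e^{-it}-1+it|\le t^2/2$. For $\mu,\nu\in\mathcal M_2^+(\R^d)$, let
\begin{align*}
\td_2(\mu,\nu)&=d_2(\bar\mu_0,\bar\nu_0)+|\vec m_\mu-\vec m_\nu|+|M_\mu-M_\nu|,\\
D(P\mu,P\nu)&=\sup_{\alpha\in G_{k,d}}\td_2(P_\alpha\mu,P_\alpha\nu).
\end{align*}
\end{defn}

\begin{thm}\label{t:fourier}
For $\mu,\nu\in\mathcal M_2^+(\R^d)$,
$$
\tfrac12\,\td_2(\mu,\nu)\le D(P\mu,P\nu)\le\td_2(\mu,\nu).
$$
For centered probability measures, $D(P\mu,P\nu)=d_2(\mu,\nu)$.
\end{thm}

\begin{proof}
By Proposition \ref{p:basic},
$$
\td_2(P_\alpha\mu,P_\alpha\nu)
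=\sup_{\xi\in\alpha^\perp\setminus\{0\}}\frac{|\widehat{\bar\mu_0}(\xi)-\widehat{\bar\nu_0}(\xi)|}{|\xi|^2}
+|\pi_{\alpha^\perp}(\vec m_\mu-\vec m_\nu)|+|M_\mu-M_\nu|.
$$
Every vector lies in some $\alpha^\perp$. Hence the suprema over $\alpha$ of the first two terms are $d_2(\bar\mu_0,\bar\nu_0)$ and $|\vec m_\mu-\vec m_\nu|$. The supremum of their sum lies between the maximum and the sum of these two numbers, and both claims follow.
\end{proof}

\section{H\"older stability in the Wasserstein metric}

\begin{defn}
For $\mu,\nu\in\mathcal P_2(\R^d)$, the distance $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over all couplings, that is, over all pairs of random vectors $X,Y$ with laws $\mu,\nu$. For $\mu,\nu\in\mathcal M_2^+(\R^d)$, let
$$
\tW_2(\mu,\nu)=W_2(\bar\mu_0,\bar\nu_0)+|\vec m_\mu-\vec m_\nu|+|M_\mu-M_\nu|.
$$
\end{defn}

Fix $\rho,M>0$, and put
\begin{align}\label{eq:q}
p=2+\rho,\qquad L=M^{1/p},\qquad \theta=\frac{\rho}{p+d+1},\qquad \frac1q=d+2+\frac2\theta .
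\end{align}
Note that $0<\theta<1$ and $0<q<1/2$. The next proposition replaces the results that \cite{TM} quotes from \cite{CT}.

\begin{prop}[Fourier and Wasserstein distances]\label{p:core}
Let $\mu,\nu\in\mathcal P_p(\R^d)$ have the same barycenter, and suppose that $\langle\mu,|x|^p\rangle\le M$ and $\langle\nu,|x|^p\rangle\le M$. Then
\begin{align}\label{eq:core}
c\,W_2(\mu,\nu)^{1/q}\le d_2(\mu,\nu)\le L\,W_2(\mu,\nu),
\end{align}
where $c>0$ depends only on $d,\rho,M$.
\end{prop}

\begin{proof}
Let $(X,Y)$ be any coupling and let $W=W_2(\mu,\nu)$. Then $W\le\|X\|_2+\|Y\|_2\le2L$, and for the lower bound we may assume $W>0$. Let $G$ be a standard Gaussian vector independent of $(X,Y)$, and set
$$
\varepsilon=\frac{W}{4\|G\|_p}.
$$
Let $f,g$ be the densities of $X+\varepsilon G$ and $Y+\varepsilon G$, and let $h=f-g$.

\emph{Coupling.} Adding $\varepsilon G$ moves each law by at most $W/4$, so $W_2(f\,dx,g\,dx)\ge W/2$. Couple $f\,dx$ and $g\,dx$ by leaving the mass $\min\{f,g\}$ in place and sending $h_+$ to $h_-$ by the normalized product measure. Since $|x-y|^2\le2|x|^2+2|y|^2$,
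\begin{align}\label{eq:one}
\frac{W^2}{4}\le2\int|x|^2|h|\,dx .
\end{align}

\emph{H\"older's inequality.} Let $w=1+|x|$. The choice of $\theta$ gives $2=p(1-\theta)-(d+1)\theta$, so
\begin{align}\label{eq:two}
\int w^2|h|\,dx
\le\|h\|_{L^\infty}^\theta\left(\int w^p|h|\,dx\right)^{1-\theta}\left(\int w^{-d-1}\,dx\right)^{\theta}
\le C\|h\|_{L^\infty}^\theta .
\end{align}
The last step holds because $|h|\le f+g$ and both $\|X+\varepsilon G\|_p$ and $\|Y+\varepsilon G\|_p$ are at most $L+W/4\le2L$.

\emph{Fourier inversion.} Since $\widehat h(\xi)=(\widehat\mu(\xi)-\widehat\nu(\xi))e^{-\varepsilon^2|\xi|^2/2}$,
\begin{align}\label{eq:three}
\|h\|_{L^\infty}\le\frac{d_2(\mu,\nu)}{(2\pi)^d}\int|\xi|^2e^{-\varepsilon^2|\xi|^2/2}\,d\xi
=C\,\frac{d_2(\mu,\nu)}{W^{d+2}} .
\end{align}
Together, \eqref{eq:one}--\eqref{eq:three} give $W^{d+2+2/\theta}\le C\,d_2(\mu,\nu)$, which is the lower bound.

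For the upper bound, fix $\xi$ and let $\psi(x)=e^{-ix\cdot\xi}+ix\cdot\xi$, so that $|\nabla\psi(x)|\le|\xi|^2|x|$. Using $\E X=\E Y$ and integrating along the segment from $Y$ to $X$, we get
$$
|\widehat\mu(\xi)-\widehat\nu(\xi)|=|\E\psi(X)-\E\psi(Y)|
\le|\xi|^2\,\E\left[\frac{|X|+|Y|}{2}\,|X-Y|\right]\le L|\xi|^2\|X-Y\|_2 .
$$
Take the infimum over couplings.
\end{proof}

We can now prove the stability theorem of \cite{TM}.

\begin{thm}\label{t:main}
Let $\mu,\nu\in\mathcal M_{2+\rho}^+(\R^d)$ satisfy
\begin{align}\label{eq:moments}
\frac1{M_\mu}\int|x-\vec m_\mu|^{2+\rho}\,d\mu\le M,
\qquad
\frac1{M_\nu}\int|x-\vec m_\nu|^{2+\rho}\,d\nu\le M .
\end{align}
Then, with $L,q$ as in \eqref{eq:q} and $c>0$ depending only on $d,\rho,M$,
$$
c\,\min\bigl\{\tW_2(\mu,\nu)^{1/q},\tW_2(\mu,\nu)\bigr\}\le D(P\mu,P\nu)\le\max\{1,L\}\,\tW_2(\mu,\nu).
$$
For centered probability measures, $c\,W_2(\mu,\nu)^{1/q}\le D(P\mu,P\nu)\le L\,W_2(\mu,\nu)$.
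\end{thm}

\begin{proof}
Write $\tW_2(\mu,\nu)=W+S$, where $W=W_2(\bar\mu_0,\bar\nu_0)$ and $S$ is the sum of the barycenter and mass terms. By \eqref{eq:moments}, Proposition \ref{p:core} applies to $\bar\mu_0,\bar\nu_0$. With Theorem \ref{t:fourier} it gives
$$
\tfrac12\bigl(cW^{1/q}+S\bigr)\le D(P\mu,P\nu)\le LW+S .
$$
One of $W$ and $S$ is at least $\tW_2(\mu,\nu)/2$, and the first claim follows. The second is \eqref{eq:core}, since in that case $D(P\mu,P\nu)=d_2(\mu,\nu)$.
\end{proof}

\section{Comparison with the max-sliced Wasserstein distance}

\begin{defn}
On $\mathcal P_2(\R^d)$ and $\mathcal M_2^+(\R^d)$, respectively, let
$$
MSW_2(\mu,\nu)=\sup_{\alpha\in G_{k,d}}W_2(P_\alpha\mu,P_\alpha\nu),
\qquad
MS\tW_2(\mu,\nu)=\sup_{\alpha\in G_{k,d}}\tW_2(P_\alpha\mu,P_\alpha\nu).
$$
\end{defn}

\begin{thm}\label{t:sliced}
Under the hypotheses of Theorem \ref{t:main},
$$
c\,\min\bigl\{\tW_2(\mu,\nu)^{1/q},\tW_2(\mu,\nu)\bigr\}\le MS\tW_2(\mu,\nu)\le\tW_2(\mu,\nu),
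$$
where $c>0$ depends only on $d,\rho,M$. For centered probability measures,
$$
c\,W_2(\mu,\nu)^{1/q}\le MSW_2(\mu,\nu)\le W_2(\mu,\nu).
$$
\end{thm}

\begin{proof}
We argue as in \cite{TM}. Projection does not increase the cost of a coupling or the distance between barycenters, so Proposition \ref{p:basic}(i) gives the upper bounds. It does not increase moments either. Hence the right inequality in \eqref{eq:core} applies to $P_\alpha\bar\mu_0,P_\alpha\bar\nu_0$ on each $\alpha^\perp$, and
$$
D(P\mu,P\nu)\le\max\{1,L\}\,MS\tW_2(\mu,\nu).
$$
Both lower bounds now follow from Theorem \ref{t:main}, because $MS\tW_2=MSW_2$ for centered probability measures.
\end{proof}

\section{Bi-Lipschitz stability for bounded densities via a test function}
Besides the Poincar\'e inequality and the $H^1$ extension theorem on Lipschitz domains, this section uses two classical facts.
\begin{enumerate}
\item[(a)] Any $\mu,\nu\in\mathcal P_2(\R^d)$ have a coupling $(X,Y)$ with $\|X-Y\|_2=W_2(\mu,\nu)$. For this coupling there is a proper lower semicontinuous convex function $\Phi$ with $Y\in\partial\Phi(X)$ almost surely \cite[Theorems 1.3 and 2.12]{Villani}.
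\item[(b)] For any proper lower semicontinuous convex $\Phi$, the envelope $\Psi(s)=\min_x\{\Phi(x)+\frac12|s-x|^2\}$ is convex and has a $1$-Lipschitz gradient. Moreover, $\nabla\Psi(x+y)=y$ whenever $y\in\partial\Phi(x)$ \cite{Moreau}.
\end{enumerate}

The first inequality in the next proposition is a form of the multidimensional Rio inequality, which Bo{\l}botowski and Bouchitt\'e \cite{BB} derived from their duality theory for the Hessian. We obtain it from Minty's change of variables \cite{Minty}.

\begin{prop}[A test function for $W_2$]\label{p:test}
Let $\mu,\nu\in\mathcal P_2(\R^d)$ and $W=W_2(\mu,\nu)$. There is $u\in C^1(\R^d)$ with $1$-Lipschitz gradient such that
$$
W^2\le4\langle\mu-\nu,u\rangle,\qquad \langle\mu,|\nabla u|^2\rangle\le W^2 .
$$
\end{prop}

\begin{proof}
With the notation of (a) and (b), let $u(z)=\frac12|z|^2-\frac12\Psi(2z)$. Since $0\le\nabla^2\Psi\le I$ almost everywhere, we have $-I\le\nabla^2u\le I$. Put $Z=(X+Y)/2$ and $V=(X-Y)/2$. Then $\nabla u(Z)=Z-Y=V$. Expanding about $Z$ gives
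$$
u(X)-u(Y)=u(Z+V)-u(Z-V)\ge2|V|^2-|V|^2=\tfrac14|X-Y|^2
$$
and $|\nabla u(X)|^2\le(2|V|)^2=|X-Y|^2$. Take expectations.
\end{proof}

We use the norms
$$
\|h\|_{H^s(\R^d)}^2=\int(1+|\xi|^2)^s|\widehat h|^2\,d\xi,
\qquad
\|F\|_{H^s(\cG_{k,d})}^2=\int_{G_{k,d}}\|F(\alpha,\cdot)\|_{H^s(\alpha^\perp)}^2\,d\alpha,
$$
where $d\alpha$ is the rotation-invariant probability measure.

\begin{thm}\label{t:densities}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Let $\mu=f\,dx$ and $\nu=g\,dx$ be probability measures whose densities vanish outside $\Omega$ and satisfy $0<b\le f,g\le B$ almost everywhere in $\Omega$. Then
$$
c\,W_2(\mu,\nu)\le\|Pf-Pg\|_{H^{k/2-1}(\cG_{k,d})}\le C\,W_2(\mu,\nu),
$$
where $c,C>0$ depend only on $b,B,d,k,\Omega$.
\end{thm}

\begin{proof}
Let $h=f-g$ and $W=W_2(\mu,\nu)$. We first show that
\begin{align}\label{eq:Hminus}
cW\le\|h\|_{H^{-1}(\R^d)}\le CW .
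\end{align}
Estimates of this kind are due to Loeper \cite{Loeper} and Peyre \cite{Peyre}.

Take $u$ from Proposition \ref{p:test}, so that $\|\nabla u\|_{L^2(\Omega)}\le b^{-1/2}W$. By the Poincar\'e inequality and the extension theorem, there is a function $U$ with $\|U\|_{H^1(\R^d)}\le CW$ that differs from $u$ by a constant on $\Omega$. Since $h$ has mean zero,
$$
W^2\le4\int Uh\,dx\le CW\|h\|_{H^{-1}(\R^d)} .
$$
This is the left inequality in \eqref{eq:Hminus}.

For the right inequality we follow Loeper and interpolate along the optimal coupling from (a). Let $Z_t=(1-t)X+tY$. If $y\in\partial\Phi(x)$ and $y'\in\partial\Phi(x')$, then $(x-x')\cdot(y-y')\ge0$, and so
$$
|(1-t)(x-x')+t(y-y')|\ge\tfrac12|x-x'|,\qquad 0\le t\le\tfrac12 .
$$
For such $t$, the event that $Z_t$ lies in a given cube of side $s$ therefore confines $X$ to a cube of side $2\sqrt d\,s$. It follows that $Z_t$ has a density bounded by $(2\sqrt d)^dB$. Exchanging $X$ and $Y$ gives the same bound for $\frac12\le t\le1$. Thus, for $\varphi\in C_c^\infty(\R^d)$,
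$$
\left|\int\varphi h\,dx\right|\le\int_0^1\E\bigl[|\nabla\varphi(Z_t)|\,|X-Y|\bigr]\,dt\le CW\|\nabla\varphi\|_{L^2},
$$
which completes the proof of \eqref{eq:Hminus}.

Now apply Proposition \ref{p:basic}(ii) and use polar coordinates in each $\alpha^\perp$. By rotation invariance, the uniform measures on the unit spheres of these subspaces average to the uniform measure on $\mathbb S^{d-1}$. Hence
$$
\|Ph\|_{H^{k/2-1}(\cG_{k,d})}^2
=\frac{|\mathbb S^{d-k-1}|}{|\mathbb S^{d-1}|}\int_{\R^d}\bigl(1+|\xi|^{-2}\bigr)^{k/2}\,\frac{|\widehat h(\xi)|^2}{1+|\xi|^2}\,d\xi .
$$
The weight $(1+|\xi|^{-2})^{k/2}$ is at least $1$, so \eqref{eq:Hminus} gives the lower bound. On $|\xi|\ge1$ the weight is at most $2^{k/2}$, and \eqref{eq:Hminus} bounds that part of the integral by $CW^2$. On $|\xi|\le1$ the weight is integrable because $k<d$, and $|\widehat h(\xi)|\le|\xi|\,\E|X-Y|\le W$. This proves the upper bound.
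\end{proof}

\section{Conclusion}
The H\"older stability of the $k$-plane transform has a short explanation. Two probability measures at Wasserstein distance $W$ stay at distance at least $W/2$ after a blur of width proportional to $W$. The moment bound then forces the blurred densities to differ at some point by a power of $W$. Fourier inversion turns this into a difference at some frequency, and every frequency is seen by some projection.

The Appendix determines the best exponent for the metric $D$. We do not claim that this exponent is also the best one for the max-sliced distance, for which the case of measures in a ball and $k=d-1$ is treated in \cite{Zighem}.

\section{Appendix: the optimal exponent}
The exponent in \eqref{eq:q} was chosen to keep the proof short. Proposition \ref{p:test} and a dyadic decomposition give the best one. The smoothing estimate below is of the type used in \cite{BG}. Oscillating densities also serve as extremal examples in \cite{Zighem}, and a sharp exponent for an analogous $W_1$ problem on the circle appears in \cite{SHJK}.

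\begin{thm}\label{t:sharp}
For all $\rho,M>0$, Proposition \ref{p:core} and Theorems \ref{t:main} and \ref{t:sliced} hold with $q=2/(d+4)$. Proposition \ref{p:core} and Theorem \ref{t:main} fail for every larger $q$.
\end{thm}

\begin{proof}
\emph{The estimate.} It suffices to treat Proposition \ref{p:core}, since the two theorems inherit its exponent. Let $\delta=d_2(\mu,\nu)$, which we may assume positive, and take $u$ from Proposition \ref{p:test}. Subtracting an affine function does not change $\langle\mu-\nu,u\rangle$, so we may assume $|u(x)|\le|x|^2/2$ and $|\nabla u(x)|\le|x|$.

Fix a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put
$$
u_0=\chi u,\qquad u_j(x)=\bigl(\chi(2^{-j}x)-\chi(2^{1-j}x)\bigr)u(x),\quad j\ge1 .
$$
Then $|u_j|\le C4^j$, and $|\nabla^2u_j|\le C$ almost everywhere. The function $u_j$ vanishes for $|x|\ge2^{j+1}$ and, if $j\ge1$, for $|x|\le2^{j-1}$. Let $A_0=\R^d$ and $A_j=\{|x|\ge2^{j-2}\}$ for $j\ge1$. By Markov's inequality,
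\begin{align}\label{eq:shell}
4^j(\mu+\nu)(A_j)\le C2^{-j\rho}.
\end{align}

Fix $j$ and $0<t\le1$. Let $\kappa$ be the uniform probability density on the ball $|x|\le t2^{j-2}$, and let $v=u_j*\kappa$. Both $u_j$ and $v$ vanish outside $A_j$. Since $\kappa$ is even, $|u_j-v|\le Ct^24^j$. Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem give
$$
|\langle\mu-\nu,v\rangle|\le\frac{\delta}{(2\pi)^d}\int|\xi|^2|\widehat{u_j}|\,|\widehat\kappa|\,d\xi
\le\delta\,\|\Delta u_j\|_{L^2}\|\kappa\|_{L^2}\le C\delta\,t^{-d/2}.
$$
Therefore
$$
|\langle\mu-\nu,u_j\rangle|\le C\bigl(2^{-j\rho}t^2+\delta\,t^{-d/2}\bigr).
$$
This bound also holds for $t>1$, directly from \eqref{eq:shell} and $|u_j|\le C4^j$. Choose $t=(2^{j\rho}\delta)^{2/(d+4)}$. The partial sums of $\sum_ju_j$ converge to $u$ and are dominated by $|x|^2/2$, so
$$
W_2(\mu,\nu)^2\le4\sum_{j\ge0}\langle\mu-\nu,u_j\rangle
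\le C\delta^{4/(d+4)}\sum_{j\ge0}2^{-j\rho d/(d+4)}\le C\delta^{4/(d+4)} .
$$

\emph{Optimality.} Let $\mu$ be the uniform probability measure on the ball $|x|<L$. Let $a\ne0$ be a real smooth function with compact support in this ball. For $N\ge1$ put
$$
\varphi_N(x)=a(x)\cos(N|x|^2),\qquad \nu_N=\mu-\tau N^{-2}\Delta\varphi_N\,dx .
$$
We have $|\nabla\varphi_N|\le CN$ and $|\Delta\varphi_N|\le CN^2$. For a small fixed $\tau>0$, each $\nu_N$ is therefore a centered probability measure on the same ball, and the moment bounds hold.

The Fourier transform of $e^{\pm iN|x|^2}$ has constant modulus $(\pi/N)^{d/2}$. Since $\widehat a\in L^1$, it follows that $|\widehat{\varphi_N}|\le CN^{-d/2}$, and hence
$$
D(P\mu,P\nu_N)=d_2(\mu,\nu_N)\le CN^{-(d+4)/2}.
$$
On the other hand, $\nabla\varphi_N=-2Na(x)\sin(N|x|^2)\,x+O(1)$, and $\sin^2(N|x|^2)$ tends weakly to $1/2$. As $\varphi_N$ is $CN$-Lipschitz,
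$$
CN\,W_2(\mu,\nu_N)\ge\langle\nu_N-\mu,\varphi_N\rangle=\frac{\tau}{N^2}\int|\nabla\varphi_N|^2\,dx
\longrightarrow2\tau\int a^2|x|^2\,dx>0 .
$$
Thus $W_2(\mu,\nu_N)\ge c/N$ for large $N$, which excludes every $q>2/(d+4)$.
\end{proof}

\end{document}
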